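\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\up}{{\uparrow}}
\newcommand{\rR}{\mathrel{R}}
\newcommand{\rT}{\mathrel{T}}
\newcommand{\rTz}{\mathrel{T_0}}
\DeclareMathOperator{\otp}{otp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Computable ranking functions from transition invariants of height $\omega$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

By the Termination Theorem of Podelski and Rybalchenko \cite{PR}, a program with transition relation $R$ terminates if some transition invariant $T\supseteq R^+$ is a finite union of well-founded relations. Berardi, Oliva and Steila \cite{BOS} analysed the case of $k$ relations of height $\omega$, where the program has height at most $\omega^k$. Their proof of this bound is effective. From the $k$ integer heights of each state it computes, by primitive recursion, an ordinal below $\omega^k$ for each nonempty finite computation, and this ordinal drops whenever the computation is extended. For deterministic programs with primitive recursive data they deduce a primitive recursive bound on the number of steps.

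The ordinal they assign depends on the whole history of the computation, whereas a ranking function may look only at the current state. By the height bound, a ranking function into $\omega^k$ exists. Can their construction be improved so as to compute one? If it cannot, how large an ordinal is needed? For a deterministic program we may simply count the remaining steps, so the question is about nondeterministic programs.

We show that the improvement is impossible, and we find the optimal ordinals. Assume that the set of states, $R$ and $T$ are decidable, and that $T$ is the union of $k\ge2$ relations, each given with a computable weight function into $\NN$ which decreases along it. The answer depends on the closure property that guarantees $R^+\subseteq T$.
\begin{itemize}
\item If $T$ is \emph{transitive}, for instance if $T=R^+$, the least ordinal that always suffices for a computable ranking function is $\omega^{\omega^{k-1}}$.
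\item If $T$ is \emph{forward inductive}, that is, closed under adding an $R$-step at the end, as in the proof rule of \cite{PR}, it is $\omega^{\omega^{k}}$.
\item If $T$ is \emph{backward inductive}, that is, closed under adding an $R$-step at the beginning, no ordinal suffices.
\end{itemize}
Each lower bound is witnessed by a single program whose data are computable in polynomial time, and it holds whatever notation is used for the ranks. The two upper bounds give primitive recursive ranking functions when the data are primitive recursive.

In particular, a transitive invariant made of two relations may prove the termination of a program which has no computable lexicographic ranking function into any $\NN^n$. With three relations this happens for a loop in linear integer arithmetic.

The method also applies to larger heights. For $k\ge2$ computable limit ordinals $\alpha_1,\dots,\alpha_k$, the optimal ordinal in the forward inductive case is $\omega^{\alpha_1\otimes\dots\otimes\alpha_k}$, where $\otimes$ is the natural product. In the transitive case it is $2^{\alpha_1\otimes\dots\otimes\alpha_k}$, provided that $\alpha_i=\omega^{a_i}$, that either none or at least two of the $a_i$ are infinite, and that weights in an $\alpha_i<\omega^\omega$ are given in Cantor normal form.

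Without any requirement of computability, the optimal ordinal is $\alpha_1\otimes\dots\otimes\alpha_k$, by Blass and Gurevich \cite{BG}. Ben-Amram and Lee \cite[Section 7]{BL} point out the difficulty of deducing the form or complexity of a global ranking function from local ones; they construct explicit ranking functions for classes of size-change programs. Disjunctive and lexicographic arguments are compared in \cite{CSZ} as proof methods, and in \cite{FFSS,Schmitz} through the running times they allow. Transitive invariants are used for verification in \cite{KSTW}.

Two results in computability theory are close to ours. Kierstead and Rosenstein proved that a computable well-founded partial order has a computable well-ordered linear extension (see \cite{Rosenstein,DHLS}), so some ordinal suffices in the transitive case. The proof of \cite[Theorem 5.2]{SY}, by Steila and Yokoyama, gives a decidable relation of finite height with no computable weight function, with no closure property imposed on an invariant. We borrow from it the device of joining two old states through a new one. For decidable transitive or inductive invariants we know of no earlier lower bound beyond the height. Finally, $\omega^{\omega^{k-1}}$ is also the maximal order type of the finite lower sets of $\NN^k$, computed by Altman and Weiermann \cite{AW}. We indicate below where our calculations follow theirs.

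The proof has three steps. In Section~\ref{sec:split} we estimate how large an ordinal must be if it can be cut in two repeatedly, according to certain rules. In Section~\ref{sec:lower} we build programs on which every computable ranking function has to supply such cuts. In Section~\ref{sec:upper} we construct ranking functions that match the lower bounds.

\section{Splitting an ordinal along a tree}\label{sec:split}

Products of ordinals written with $\times$ are ordered componentwise. In a partial order, $\up F$ is the set of elements greater than or equal to some element of $F$. The maximal order type of a well partial order $X$ satisfies
\[
o(X)=\sup\{o(X\setminus\up u)+1: u\in X\},
\qquad
o(\alpha_1\times\dots\times\alpha_k)=\alpha_1\otimes\dots\otimes\alpha_k;
\]
see \cite{dJP,BG}. We have $\omega^a\otimes\omega^b=\omega^{a\oplus b}$, where $\oplus$ is the natural sum. A finite natural sum is the supremum of the ordinals $\zeta'+1$, where $\zeta'$ ranges over the sums obtained by lowering one summand. Since $2^\omega=\omega$,
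\begin{equation}\label{eq:power}
2^{\omega^a}=
\begin{cases}
\omega^{\omega^{a-1}} & \text{if } 1\le a<\omega,\\
\omega^{\omega^{a}} & \text{if } a\ge\omega.
\end{cases}
\end{equation}

Let $X$ be a partial order. Each $u\in X$ labels a \emph{down move} $u^-$ and an \emph{up move} $u^+$. One should think of cutting an interval at a point labelled $u$, and keeping the lower or the upper part. We use three rules, which differ in the moves of a finite sequence that they \emph{remember}.
\begin{itemize}
\item The \emph{transitive rule} remembers all moves.
\item The \emph{forward rule} remembers all down moves and the last up move.
\item The \emph{backward rule} forbids up moves and remembers the last down move.
\end{itemize}

\begin{definition}
Fix a rule. An element $u\in X$ is \emph{legal} at a sequence of moves $\pi$ if $v\not\le u$ for every remembered move $v^-$ of $\pi$, and $u\not\le v$ for every remembered move $v^+$ of $\pi$. A \emph{position} is a finite sequence of permitted moves in which each label is legal at the sequence preceding it. The empty position is $\varepsilon$.

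For the transitive or the forward rule, a \emph{splitting function} on $X$ is a map $D$ from positions to nonzero ordinals such that
\[
D(\pi u^-)+D(\pi u^+)\le D(\pi)\qquad\text{whenever $u$ is legal at $\pi$.}
\]
\end{definition}

The sum is the ordinary sum of ordinals. Note that $D$ does not increase when a position is extended. We look for lower bounds on $D(\varepsilon)$.

\subsection{The transitive rule}

Throughout this subsection we use the transitive rule. We say that $X$ \emph{forces} $\gamma$ if, for every ordinal $\delta$ and every splitting function $D$ on $X$ with all values at least $\delta$, we have $D(\varepsilon)\ge\delta\cdot\gamma$. If a suborder of $X$ forces $\gamma$ then so does $X$, because we may restrict $D$. If $X$ forces each member of a set of ordinals then it forces their supremum, because $\delta\cdot\gamma$ is continuous in $\gamma$.

\begin{lemma}\label{lem:omega}
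The linear order $\omega$ forces $\omega$.
\end{lemma}
\begin{proof}
The label $n$ is legal at $\pi_n=0^+1^+\cdots(n-1)^+$, so $D(\pi_n)\ge\delta+D(\pi_{n+1})$. Hence $D(\varepsilon)\ge\delta\cdot n$ for all $n$.
\end{proof}

\begin{lemma}\label{lem:product}
Let $Y\subseteq X$ force $\gamma$. Assume that, for each finite $F\subseteq Y$, the set $X_F$ of elements of $X$ incomparable with all elements of $F$ forces $\beta$. Then $X$ forces $\beta\cdot\gamma$.
\end{lemma}
\begin{proof}
Let $D$ be a splitting function on $X$ with values at least $\delta$. Take a position $\pi$ over $Y$, with set of labels $F$. If $\sigma$ is a position over $X_F$ then $\pi\sigma$ is a position over $X$, and $\sigma\mapsto D(\pi\sigma)$ is a splitting function on $X_F$. Therefore $D(\pi)\ge\delta\cdot\beta$. So the restriction of $D$ to positions over $Y$ has all values at least $\delta\cdot\beta$, which gives $D(\varepsilon)\ge\delta\cdot\beta\cdot\gamma$.
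\end{proof}

The next proof stacks layers and passes to a tail of the lower ones. This pattern is used for linearizations in \cite[Section 2]{AW}.

\begin{lemma}\label{lem:layers}
Let $\mu$ be an ordinal, $\lambda$ an infinite power of $\omega$, and $B$ a partial order. If $\mu\times\lambda\times B$ forces $\gamma$, then $(\mu\cdot\omega)\times\lambda\times B$ forces $\gamma^\omega$.
\end{lemma}
\begin{proof}
It is enough to show, by induction on $m\ge1$, that $X_m=(\mu\cdot m)\times\lambda\times B$ forces $\gamma^m$. In $X_{m+1}$ consider the top layer
\[
Y=[\mu\cdot m,\ \mu\cdot(m+1))\times\lambda\times B.
\]
It is isomorphic to $X_1$, so it forces $\gamma$. Given a finite $F\subseteq Y$, choose $\xi<\lambda$ greater than the second coordinate of each element of $F$. An element of $(\mu\cdot m)\times[\xi,\lambda)\times B$ has a smaller first coordinate and a larger second coordinate than every element of $F$. This set is isomorphic to $X_m$, because $[\xi,\lambda)$ has type $\lambda$. By Lemma~\ref{lem:product}, $X_{m+1}$ forces $\gamma^m\cdot\gamma$.
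\end{proof}

\begin{proposition}\label{prop:trans}
Let $k\ge2$ and $\alpha_i=\omega^{a_i}$ with $a_i\ge1$. Assume that either none or at least two of the $a_i$ are infinite. Every splitting function on $\alpha_1\times\dots\times\alpha_k$ for the transitive rule satisfies $D(\varepsilon)\ge2^{\alpha_1\otimes\dots\otimes\alpha_k}$.
\end{proposition}
\begin{proof}
For arbitrary ordinals $b_1,\dots,b_k$, we prove by induction on $\zeta=b_1\oplus\dots\oplus b_k$ that
\[
X=\omega^{1+b_1}\times\omega^{1+b_2}\times\omega^{b_3}\times\dots\times\omega^{b_k}
\quad\text{forces}\quad\omega^{\omega^{1+\zeta}}.
\]
\begin{itemize}
\item Let $\zeta=0$. Then $X\cong\omega\times\omega$, which forces $\omega^\omega$ by Lemma~\ref{lem:omega} and by Lemma~\ref{lem:layers} with $\mu=1$.
\item Let $\zeta>0$. Lower one $b_i$, and let $\zeta'<\zeta$ be the new sum and $\mu$ the new $i$-th factor. Then $\mu\cdot\omega$ is at most the old $i$-th factor. One of the first two factors has index different from $i$, and it can serve as $\lambda$. By the induction hypothesis and Lemma~\ref{lem:layers}, $X$ forces
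\[
\bigl(\omega^{\omega^{1+\zeta'}}\bigr)^\omega=\omega^{\omega^{1+\zeta'+1}}.
\]
The ordinals $\zeta'+1$ have supremum $\zeta$, so the claim follows.
\end{itemize}
Now put $a=a_1\oplus\dots\oplus a_k$. If all $a_i$ are finite, take $b_i=a_i-1$ for $i\le2$ and $b_i=a_i$ otherwise; then $1+\zeta=a-1$. In the other case, reorder the factors so that $a_1,a_2$ are infinite and take $b_i=a_i$ for all $i$; then $1+\zeta=a$. In both cases we conclude by \eqref{eq:power}, with $\delta=1$.
\end{proof}

\subsection{The forward rule}

Under the forward rule, two auxiliary moves erase the effect of an up move. The same label can then be used again and again.

\begin{proposition}\label{prop:forward}
Let $k\ge2$ and let $\alpha_1,\dots,\alpha_k$ be limit ordinals. Every splitting function on $A=\alpha_1\times\dots\times\alpha_k$ for the forward rule satisfies $D(\varepsilon)\ge\omega^{\alpha_1\otimes\dots\otimes\alpha_k}$.
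\end{proposition}
\begin{proof}
The set $A'=\{u\in A:u_1\ge2\}$ is isomorphic to $A$. We consider only positions $\pi$ whose down moves have labels in $A'$. If $F$ is the set of these labels, put $L(\pi)=A'\setminus\up F$. We prove $D(\pi)\ge\omega^{o(L(\pi))}$ by induction on $o(L(\pi))$. The proposition is the case $\pi=\varepsilon$.

Write $L=L(\pi)$. If $L$ is empty, the claim is $D(\pi)\ge1$. Otherwise fix $u\in L$, and let $\sigma$ be any position with the same down moves as $\pi$. Choose $\xi<\alpha_2$ greater than the second coordinate of the label of the last up move of $\sigma$, if there is one. Put
\[
g=(0,\xi,0,\dots,0),\qquad h=(1,0,\dots,0).
\]
Neither $g$ nor $h$ lies above an element of $A'$. So $g$ is legal at $\sigma$, by the choice of $\xi$. Next, $h$ is legal at $\sigma g^+$, since $h\not\le g$. Finally $u$ is legal at $\sigma'=\sigma g^+h^+$, since $u\in L$ and $u\not\le h$. The induction hypothesis for $\sigma'u^-$ gives
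\[
D(\sigma)\ge D(\sigma')\ge\omega^{o(L\setminus\up u)}+D(\sigma'u^+).
\]
The position $\sigma'u^+$ again has the same down moves as $\pi$. Starting from $\pi$ and repeating, we get $D(\pi)\ge\omega^{o(L\setminus\up u)}\cdot n$ for every $n$. Hence $D(\pi)\ge\omega^{o(L\setminus\up u)+1}$, and we take the supremum over $u\in L$.
\end{proof}

\section{A lower bound for computable ranking functions}\label{sec:lower}

A \emph{program} is a pair $(S,R)$ with $S\subseteq\NN$ and $R\subseteq S\times S$. Here $S$ is the set of accessible states, and $s\rR t$ means that one step leads from $s$ to $t$. We identify numbers with binary strings.

\begin{definition}
Let $A=\alpha_1\times\dots\times\alpha_k$. A \emph{certificate with weights in $A$} is a pair $(T,f)$, where $R^+\subseteq T\subseteq S\times S$ and $f:S\to A$ satisfies
\[
s\rT t\implies f(s)\not\le f(t).
\]
It is \emph{transitive} if $T$ is transitive, \emph{forward inductive} if $p\rT q\rR t$ implies $p\rT t$, and \emph{backward inductive} if $p\rR q\rT t$ implies $p\rT t$. It is \emph{effective} if $S,R,T$ are decidable and $f$ is computable with respect to some computable presentation of each $\alpha_i$. For $\alpha_i<\omega^\omega$ we always use Cantor normal forms.
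\end{definition}

Thus $T$ is the union of the relations $\{(s,t)\in T:f_i(t)<f_i(s)\}$, and the $i$-th of them has height at most $\alpha_i$. For $A=\NN^k$, the weights play the role of the integer heights from which the ordinals of \cite{BOS} are computed.

\begin{definition}
A \emph{computable ranking function} is a computable map $r$ from $S$ to a computable well-order such that $s\rR t$ implies $r(t)<r(s)$. Its \emph{type} is the order type of its range.
\end{definition}

The lower bounds use only the decidability of the relation $r(p)<r(q)$. The idea is to offer $r$ two states with the same weight, and to wait until it has ordered them. We then continue below the lower one and above the higher one. The program does not connect the two continuations, but $r$ has to place one entirely below the other.

\subsection{From positions to states}

Fix a rule and a computable presentation of $A$. We define \emph{records} and \emph{ordinary states} by simultaneous induction. Each record $c$ has a machine index and a position $\pi(c)$ over $A$. It assigns to each move of $\pi(c)$ an ordinary state, the \emph{guard} of that move. The guards of the last down move and of the last up move, when they exist, are the \emph{top} and the \emph{bottom} of $c$.

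\begin{enumerate}
\item For each index $e$ of a deterministic Turing machine, $(e)$ is a record with index $e$ and position $\varepsilon$.
\item If $c$ is a record and $u$ is legal at $\pi(c)$, then $x_0=(c,u,0)$ and $x_1=(c,u,1)$ are ordinary states with record $c$ and label $u$. We call them \emph{twins}.
\item The \emph{test} of $(c,u)$ runs the machine of $c$ on the pairs $(x_i,\mathrm{top})$ and $(\mathrm{bottom},x_i)$ for $i=0,1$, omitting those which do not exist, and last on $(x_0,x_1)$. Output $1$ is read as ``yes'' and any other output as ``no''. Suppose all runs halt, and let $\tau$ be their full transcript. The test \emph{succeeds} if all answers before the last are yes, and \emph{fails} otherwise.
\item If the test succeeds, its \emph{low twin} is $x_0$ if the last answer is yes, and $x_1$ otherwise. The other twin is its \emph{high twin}. Then $(c,u,\tau,-)$ is a record with position $\pi(c)u^-$, whose new move is guarded by the low twin. If up moves are permitted, $(c,u,\tau,+)$ is a record with position $\pi(c)u^+$, whose new move is guarded by the high twin. Both keep the index and the guards of $c$.
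\end{enumerate}

Let $t$ be an ordinary state with record $c$. Its \emph{ceilings} are the guards of the remembered down moves of $\pi(c)$, and its \emph{floors} are the guards of the remembered up moves. Define
\[
s\rTz t\iff \text{$s$ is a ceiling of $t$, or $t$ is a floor of $s$.}
\]
By legality, if $s\rTz t$ then the label of $s$ is not below or equal to the label of $t$. Ceilings are low twins and floors are high twins, so no state serves as both. A twin of a failed test serves as neither.

\begin{lemma}\label{lem:guards}
Under the transitive rule and under the forward rule:
\begin{enumerate}
\item a ceiling of a ceiling of $t$ is a ceiling of $t$;
\item if $p$ is a ceiling of $t$ and $q$ is a floor of $t$, then $p\rTz q$.
\end{enumerate}
Under the transitive rule, $T_0$ is transitive.
\end{lemma}
\begin{proof}
Let $c$ be the record of $t$. The record of the guard of the $j$-th move is the initial part of $c$ with $j-1$ moves. Since all down moves are remembered, the first claim follows.

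For the second, let $p$ guard move $i$ and let $q$ guard move $j$. If $i<j$, then $p$ is a ceiling of $q$. If $j<i$, then $q$ is a floor of $p$, because a move remembered in $\pi(c)$ is remembered in every initial part containing it.

Under the transitive rule, a floor of a floor of $t$ is also a floor of $t$. Suppose $p\rTz t\rTz q$. It is impossible that $t$ is both a floor of $p$ and a ceiling of $q$. The three other cases are the ones just treated.
\end{proof}

\subsection{Three programs}

For the transitive rule, let $S$ be the set of ordinary states, let $R=T=T_0$, and let $f(s)$ be the label of $s$.

For the other two rules, assume that the $\alpha_i$ are limit ordinals. Here a transition is introduced only to refute a wrong answer. For each failed test, with transcript $\tau$, let $(t,s)$ be the first pair answered no. Then $s\rTz t$, and either $s$ is the top and $t$ is a twin of the test, or $s$ is a twin of the test and $t$ is the bottom. We add an \emph{extra state} $w=(c,u,\tau)$, with \emph{source} $s$ and \emph{target} $t$. The set $S$ consists of the ordinary and the extra states. The only transitions are
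\[
s\rR w\rR t
\]
for each extra state $w$. We obtain $T$ from $T_0$ by adding, for each such $w$, the pair $(w,t)$ and all pairs $(p,w)$ with $p\rTz t$. An ordinary state with label $u$ has weight $(2\cdot u_1,\dots,2\cdot u_k)$, and $f(w)=f(t)+(1,\dots,1)$.

These weights lie in $A$, because $2\cdot\alpha_i=\alpha_i$. They are computable on Cantor normal forms. For other presentations, we present $2\cdot\alpha_i$ as the lexicographic order on pairs $(\xi,j)$ with $\xi<\alpha_i$ and $j<2$.

\begin{lemma}\label{lem:cert}
In each case $(T,f)$ is an effective certificate. It is transitive, forward inductive or backward inductive, according to the rule. For $A=\NN^k$, all of $S,R,T,f$ are computable in polynomial time.
\end{lemma}
\begin{proof}
Write a record as the list of its index, labels, transcripts and signs, and tag the two kinds of states. To recognize a state we check the legality of its labels and the transcripts it contains. Its guards, or its source and target, can be read from the same string. This gives effectiveness, and polynomial time for $A=\NN^k$. The transitive case now follows from Lemma~\ref{lem:guards}.

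Consider the other two rules. A source is a low twin or a twin of a failed test. A target is a high twin or a twin of a failed test. A twin of a failed test can be used only by the extra state of that test. Hence no state is both a source and a target. So $R^+$ consists of the pairs $(s,w)$, $(w,t)$ and $(s,t)$, all of which are in $T$.

The condition on weights is clear for pairs in $T_0$ and for $(w,t)$. If $p\rTz t$, and $p,t$ have labels $v,u$, then $u_i<v_i$ for some $i$. Thus $f_i(w)=2\cdot u_i+1<2\cdot v_i=f_i(p)$, which is the condition for $(p,w)$. It remains to check closure.
\begin{itemize}
\item \emph{Forward rule.} Let $p\rT q\rR q'$. If $q$ is extra, then $q'$ is its target and $p\rTz q'$ by definition. Otherwise $q'$ is an extra state with source $q$ and some target $t$. Since $q$ is not a target, $p$ is ordinary. Since $q$ is not a high twin, $p$ is a ceiling of $q$. Now $q$ is a ceiling of $t$ or $t$ is a floor of $q$, and in both cases Lemma~\ref{lem:guards} gives $p\rTz t$. Hence $p\rT q'$.
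\item \emph{Backward rule.} Let $p\rR q\rT q'$. There are no floors, so each target is a twin of a failed test. It has no $T_0$-successor, and hence no $T$-successor. Therefore $q$ is extra, $p$ is its source and $q'$ is its target. Hence $p\rT q'$.\qedhere
\end{itemize}
\end{proof}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $k\ge2$, let $\alpha_1,\dots,\alpha_k$ be computable limit ordinals, and put $A=\alpha_1\times\dots\times\alpha_k$ and $\alpha=\alpha_1\otimes\dots\otimes\alpha_k$.
\begin{enumerate}
\item Assume that $\alpha_i=\omega^{a_i}$, where either none or at least two of the $a_i$ are infinite. There is a program with an effective transitive certificate with weights in $A$, and with $T=R$, all of whose computable ranking functions have type at least $2^\alpha$.
\item There is a program with an effective forward inductive certificate with weights in $A$, all of whose computable ranking functions have type at least $\omega^\alpha$.
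\item There is a program with an effective backward inductive certificate with weights in $\NN^2$ which has no computable ranking function.
\end{enumerate}
For $A=\NN^k$ the first two bounds are $\omega^{\omega^{k-1}}$ and $\omega^{\omega^k}$, and in all three examples $S,R,T,f$ are computable in polynomial time.
\end{theorem}
\begin{proof}
We use the three programs of Lemma~\ref{lem:cert}. Let $r$ be a computable ranking function for one of them, and let $e$ be a machine which on a pair of states $(p,q)$ decides whether $r(p)<r(q)$.

Every test with index $e$ halts. Suppose that one fails, and let $(t,s)$ be the first pair answered no. Then $s\rR t$ under the transitive rule, and $s\rR w\rR t$ under the other two. So $r(t)<r(s)$, and the answer was yes, a contradiction. Hence all these tests succeed, and every position is the position of exactly one record with index $e$.

Under the backward rule, all initial parts of
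\[
(0,1)^-\,(1,0)^-\,(0,1)^-\,(1,0)^-\cdots
\]
are positions. Since the tests succeed, the ranks of the successive guards form an infinite decreasing sequence. This proves the third claim.

Under the other rules, let $I(\pi)$ be the set of values of $r$ lying strictly between the ranks of the bottom and the top of the record of $\pi$. A missing endpoint imposes no condition. Put
\[
D(\pi)=1+\otp I(\pi),
\]
where $\otp$ denotes the order type. Let $u$ be legal at $\pi$, with low twin $x$ and high twin $y$. Then $r(x)\le r(y)$, both values belong to $I(\pi)$, and
\[
I(\pi u^-)=\{\xi\in I(\pi):\xi<r(x)\},\qquad
I(\pi u^+)=\{\xi\in I(\pi):\xi>r(y)\}.
\]
Therefore
\[
D(\pi)\ge1+\otp I(\pi u^-)+1+\otp I(\pi u^+)=D(\pi u^-)+D(\pi u^+).
\]
So $D$ is a splitting function. Propositions~\ref{prop:trans} and~\ref{prop:forward} give $D(\varepsilon)\ge2^\alpha$ and $D(\varepsilon)\ge\omega^\alpha$ respectively. These ordinals are infinite and $I(\varepsilon)$ is the range of $r$, so the same bounds hold for the type of $r$.
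\end{proof}

At the price of one more relation, the first example can be written in linear arithmetic.

\begin{corollary}\label{cor:linear}
There is a nondeterministic loop over $\NN$, whose initial states and transitions are given by Boolean combinations of linear constraints, with the following properties.
\begin{itemize}
\item The accessible states and reachability between them are primitive recursive.
\item For three of its variables, $x'<x\ \vee\ y'<y\ \vee\ z'<z$ is a transition invariant.
\item Every computable ranking function on the accessible states has type at least $\omega^\omega$. In particular there is none into any lexicographic $\NN^n$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $S,T,f$ from Theorem~\ref{thm:main}(1) with $A=\NN^2$. Fix deterministic counter machines $C_1$, deciding ``$s\in S$ and $f(s)=v$'', and $C_2$, deciding ``$s\rT t$ and $f(t)=v$''. A \emph{bounded run} performs one machine step per transition and decreases $z$ by one each time. It keeps $x$, $y$, and copies of its inputs and of the initial $z$ unchanged. It blocks if the machine rejects or needs a step when $z=0$. The loop has three modes.
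\begin{enumerate}
\item It starts with arbitrary $s,v,z$ and with $(x,y)=3v+(2,2)$, and makes a bounded run of $C_1$. On acceptance it enters the state $[s]$.
\item The state $[s]$ stores the mode, $s$, and $(x,y)=3f(s)+(1,1)$, with all other variables zero. From it the loop chooses arbitrary $t,v,z$, subtracts $(1,1)$ from $(x,y)$, and loads $C_2$.
\item It makes a bounded run of $C_2$, and on acceptance it enters $[t]$.
\end{enumerate}
On acceptance the new value of $(x,y)$ is $3v+(1,1)$, so all these operations are linear.

If the run of $C_1$ does not accept, $z$ decreases throughout. Otherwise the computation follows a $T$-chain of elements $s$, and each of its states has $(x,y)=3f(s)+(j,j)$ for the current $s$ and some $j\in\{2,1,0\}$. Between states with different $s$, either $x$ or $y$ decreases, since $(T,f)$ is a transitive certificate. Between states with the same $s$, either $j$ decreases, or both lie in one bounded run and $z$ decreases. This proves the invariant.

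Accessibility is decided by replaying the current run from its stored data and, in the last two modes, checking $s\in S$ and the values of $x,y$. By transitivity, $[t]$ is reachable from $[s]$ in at least one step exactly when $s\rT t$. So reachability is decided by finishing the current bounded run and asking one question about $T$. Finally, if $r$ is a computable ranking function for the loop, then $s\mapsto r([s])$ is one for $(S,T)$.
\end{proof}

\section{Vice versa}\label{sec:upper}

We now show that the first two bounds of Theorem~\ref{thm:main} are attained.

\subsection{Measuring the lower sets of $\NN^k$}

A \emph{cell} is a product of $k$ factors, each of which is $\NN$ or a singleton. Its \emph{dimension} is the number of factors $\NN$. Let $L=\NN^k\setminus\up F$ with $F$ finite, and let $N$ exceed all coordinates occurring in $F$. A cell lies in $L$ exactly when its point with $N$ in all free coordinates does. Moreover, a fixed coordinate which is at least $N$ can be freed without leaving $L$. Hence $L$ has finitely many maximal cells, and we can list them primitive recursively from $F$. They are the standard pairs of \cite{STV}.

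Let $n_d(L)$ be the number of maximal cells of dimension $d$, and put
\[
\eta(L)=\omega^{k-1}\cdot n_k(L)+\dots+\omega\cdot n_2(L)+n_1(L).
\]
Let $Z(L)$ be the finite set of points which are themselves maximal cells of $L$. For example, $\eta(\NN^k)=\omega^{k-1}$ and $Z(\NN^k)=\emptyset$.

\begin{lemma}\label{lem:cells}
Let $L'\subseteq L$ be two such sets. Then either $\eta(L')<\eta(L)$, or
\[
\eta(L')=\eta(L),\qquad L\setminus L'\subseteq Z(L),\qquad Z(L')=Z(L)\cap L'.
\]
\end{lemma}
\begin{proof}
If $L$ and $L'$ contain the same cells of positive dimension, the second alternative holds. Otherwise take a cell $C$ contained in $L$ but not in $L'$, of the largest possible dimension $d\ge1$. The two sets contain the same cells of dimension greater than $d$, and a cell can be properly contained only in cells of greater dimension. So $n_j(L')=n_j(L)$ for $j>d$, every maximal cell of $L'$ of dimension $d$ is maximal in $L$, and $C$ is a further maximal cell of $L$. Hence $n_d(L')<n_d(L)$, and $\eta(L')<\eta(L)$.
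\end{proof}

For a finite set $M\subseteq\NN^k$ define
\[
G(L,M)=\omega^{\eta(L)}\cdot2^{|Z(L)\setminus M|}.
\]
This is the room we shall leave for future states with weights in $L\setminus M$. Its form is suggested by the bound $2^{o(X)}$ of Schmitz and Schnoebelen for the finitely generated lower sets of $X$ (see \cite[Lemma 2.2]{AW}).

\begin{lemma}\label{lem:gap}
Let $L'\subseteq L$ and $M\subseteq M'$.
\begin{enumerate}
\item $G(L',M')\le G(L,M)$.
\item If some $u$ belongs to both $L\setminus L'$ and $M'\setminus M$, then
\[
G(L',M)+G(L,M')\le G(L,M).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $\eta(L')<\eta(L)$. The first claim is clear. In the second, the first summand is less than $\omega^{\eta(L)}$ and is absorbed, so the sum is $G(L,M')\le G(L,M)$.

Otherwise we are in the second alternative of Lemma~\ref{lem:cells}, and the first claim follows from $Z(L')\subseteq Z(L)$. For the second, let $j=|Z(L)\setminus M|$. The point $u$ belongs to $Z(L)\setminus M$, but to neither of its subsets $Z(L')\setminus M$ and $Z(L)\setminus M'$. So each summand is at most $\omega^{\eta(L)}\cdot2^{j-1}$.
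\end{proof}

\subsection{Transitive invariants}

\begin{theorem}\label{thm:uptrans}
A program with an effective transitive certificate with weights in $\NN^k$ has a computable ranking function into the Cantor normal forms below $\omega^{\omega^{k-1}}$. It is primitive recursive if $S,T,f$ are.
\end{theorem}
\begin{proof}
We rank the states in numerical order. Add two symbols $\top,\bot$, with $\top\rT\bot$ and with $\top\rT s\rT\bot$ for all $s\in S$. The relation $T$ remains transitive. Let $S_n=\{s\in S:s\le n\}$ for $n\ge-1$. For $s\in S_n\cup\{\top\}$ and $t\in S_n\cup\{\bot\}$, put
\begin{align*}
L_n(s)&=\NN^k\setminus\up\{f(p):p\in S_n,\ p=s\text{ or }p\rT s\},\\
M_n(t)&=\{f(p):p\in S_n,\ p=t\text{ or }t\rT p\},\\
G_n(s,t)&=G(L_n(s),M_n(t)).
\end{align*}
Define $r(\bot)=0$, $r(\top)=G(\NN^k,\emptyset)=\omega^{\omega^{k-1}}$, and, for $n\in S$,
\[
r(n)=\max\{r(t)+G_n(n,t):t\in S_{n-1}\cup\{\bot\},\ n\rT t\}.
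\]
We prove by induction on $n$ that
\begin{equation}\label{eq:room}
r(t)+G_n(s,t)\le r(s)\qquad\text{for all $s,t\in S_n\cup\{\top,\bot\}$ with $s\rT t$.}
\end{equation}
For $n=-1$ this is the definition of $r(\top)$. For $n\ge0$ there are three kinds of pairs.
\begin{itemize}
\item For a pair not involving $n$, Lemma~\ref{lem:gap}(1) gives $G_n(s,t)\le G_{n-1}(s,t)$, and we use the induction hypothesis.
\item For a pair $(n,t)$, the claim follows from the definition of $r(n)$.
\item For a pair $(s,n)$, let $t$ attain the maximum defining $r(n)$. Transitivity gives $s\rT t$, $L_n(n)\subseteq L_n(s)$ and $M_n(t)\subseteq M_n(n)$. Each $p$ in the definition of $L_n(s)$ satisfies $p\rT n$, so $f(n)\in L_n(s)\setminus L_n(n)$. Each $p$ in the definition of $M_n(t)$ satisfies $n\rT p$, so $f(n)\in M_n(n)\setminus M_n(t)$. By Lemma~\ref{lem:gap}(2) and the first case,
\[
r(n)+G_n(s,n)=r(t)+G_n(n,t)+G_n(s,n)\le r(t)+G_n(s,t)\le r(s).
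\]
\end{itemize}
Since $G$ is never zero, \eqref{eq:room} shows that $s\rT t$ implies $r(t)<r(s)$. So $r$ is a ranking function on $S$ with values below $r(\top)$. It is defined by course-of-values recursion from $S,T,f$ and primitive recursive operations on Cantor normal forms.
\end{proof}

\subsection{Forward inductive invariants}

Here we replace the true history of a state by a canonical one, chosen greedily from its $T$-predecessors. We compare histories in the Kleene--Brouwer order, in which $\sigma$ precedes $\sigma'$ if it properly extends $\sigma'$, or has the smaller entry at the first place where they differ.

\begin{theorem}\label{thm:upforward}
A program with an effective forward inductive certificate with weights in $A=\alpha_1\times\dots\times\alpha_k$ has a computable ranking function of type at most $\omega^{\alpha_1\otimes\dots\otimes\alpha_k}$. For $A=\NN^k$ there is one into the Cantor normal forms below $\omega^{\omega^k}$, which is primitive recursive if $S,T,f$ are.
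\end{theorem}
\begin{proof}
Call a sequence of states $s_1\cdots s_n$ \emph{bad} if $f(s_i)\not\le f(s_j)$ whenever $i<j$. For $t\in S$ let $P(t)=\{s:s\rT t\}\cup\{t\}$. Starting from the empty sequence, repeatedly append the numerically least element of $P(t)$ that keeps the sequence bad, and stop when $t$ is appended. Until it is chosen, $t$ is always eligible. So the entries are distinct and at most $t$, and the process stops. Call the result $\sigma_t$.

Let $t\rR t'$. Since $T$ is forward inductive, irreflexive and contains $R$, we have $P(t)\subseteq P(t')\setminus\{t'\}$. Thus $t'$ does not occur in $\sigma_t$, and $\sigma_{t'}$ is not an initial part of $\sigma_t$. If the two sequences differ at some place, then at the first such place $\sigma_{t'}$ has the smaller entry, because it is a minimum over a larger set. Otherwise $\sigma_{t'}$ properly extends $\sigma_t$. So $t\mapsto\sigma_t$ decreases along $R$ in the Kleene--Brouwer order on nonempty bad sequences, which is a computable linear order.

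To bound its type, let $\rho$ be any map from bad sequences to ordinals which strictly decreases under extension. Define $b(\varepsilon)=0$ and
\[
b(\sigma s)=b(\sigma)+\sum_{\substack{s'<s\\ \sigma s'\text{ bad}}}\bigl(\omega^{\rho(\sigma s')}+1\bigr),
\qquad
\kappa(\sigma)=b(\sigma)+\omega^{\rho(\sigma)},
\]
where the finite sum is taken in increasing order of $s'$. Since the ordinals below $\omega^{\rho(\sigma)}$ are closed under addition,
\[
b(\sigma)\le b(\sigma s)<\kappa(\sigma s)<\kappa(\sigma).
\]
Also $\kappa(\sigma s')<b(\sigma s)$ when $s'<s$. Hence $\kappa$ embeds the Kleene--Brouwer order on nonempty bad sequences into $\omega^{\rho(\varepsilon)}$.

Let $L_\sigma=A\setminus\up\{f(s):s\text{ occurs in }\sigma\}$. This set shrinks properly when a bad sequence is extended. The choice $\rho(\sigma)=o(L_\sigma)$ proves the first claim. For $A=\NN^k$ take $\rho(\sigma)=\omega\cdot\eta(L_\sigma)+|Z(L_\sigma)|$. It decreases by Lemma~\ref{lem:cells}, and $\rho(\varepsilon)=\omega^k$. Then $t\mapsto\kappa(\sigma_t)$ is primitive recursive in $S,T,f$, because all searches are bounded.
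\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}(1), the least ordinal $\gamma$ such that every program with an effective transitive certificate with weights in $A$ has a computable ranking function of type at most $\gamma$ is $2^{\alpha_1\otimes\dots\otimes\alpha_k}$. Under the hypotheses of Theorem~\ref{thm:main}(2), the corresponding ordinal for forward inductive certificates is $\omega^{\alpha_1\otimes\dots\otimes\alpha_k}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives both lower bounds, and Theorem~\ref{thm:upforward} gives the second upper bound. For the first, let $a=a_1\oplus\dots\oplus a_k$. If $a$ is infinite, then $2^{\omega^a}=\omega^{\omega^a}$, and Theorem~\ref{thm:upforward} applies because a transitive certificate is forward inductive. If $a$ is finite, replace each weight below $\omega^{a_i}$ by its $a_i$ Cantor normal form coefficients. When a weight decreases, so does one of its coefficients. We obtain an effective transitive certificate with weights in $\NN^a$, and Theorem~\ref{thm:uptrans} gives the bound $\omega^{\omega^{a-1}}=2^{\omega^a}$.
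\end{proof}

\begin{thebibliography}{99}

\bibitem{AW}
Harry Altman and Andreas Weiermann.
\newblock Maximum linearizations of lower sets in $\NN^m$ with application to monomial ideals.
\newblock arXiv:1909.06719, 2019.

\bibitem{BL}
Amir M. Ben-Amram and Chin Soon Lee.
\newblock Ranking functions for size-change termination II.
\newblock {\em Log. Methods Comput. Sci.}, 5(2), 2009. arXiv:0903.4382.

\bibitem{BOS}
Stefano Berardi, Paulo Oliva, and Silvia Steila.
\newblock Proving termination with transition invariants of height $\omega$.
\newblock arXiv:1407.4692, 2014.

\bibitem{BG}
Andreas Blass and Yuri Gurevich.
\newblock Program termination and well partial orderings.
\newblock {\em ACM Trans. Comput. Log.}, 9(3), 2008.

\bibitem{CSZ}
Byron Cook, Abigail See, and Florian Zuleger.
\newblock Ramsey vs.\ lexicographic termination proving.
\newblock In {\em TACAS}, 2013.

\bibitem{dJP}
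Dick H.~J. de Jongh and Rohit Parikh.
\newblock Well-partial orderings and hierarchies.
\newblock {\em Indag. Math.}, 39(3):195--207, 1977.

\bibitem{DHLS}
Rodney G. Downey, Denis R. Hirschfeldt, Steffen Lempp, and Reed Solomon.
\newblock Computability-theoretic and proof-theoretic aspects of partial and linear orderings.
\newblock {\em Israel J. Math.}, 138, 2003.

\bibitem{FFSS}
Diego Figueira, Santiago Figueira, Sylvain Schmitz, and Philippe Schnoebelen.
\newblock Ackermannian and primitive-recursive bounds with Dickson's Lemma.
\newblock In {\em LICS}, 2011. arXiv:1007.2989.

\bibitem{KSTW}
Daniel Kroening, Natasha Sharygina, Aliaksei Tsitovich, and Christoph M. Wintersteiger.
\newblock Termination analysis with compositional transition invariants.
\newblock In {\em CAV}, 2010.

\bibitem{PR}
Andreas Podelski and Andrey Rybalchenko.
\newblock Transition invariants.
\newblock In {\em LICS}, pages 32--41, 2004.

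\bibitem{Rosenstein}
Joseph G. Rosenstein.
\newblock Recursive linear orderings.
\newblock In {\em Orders: Description and Roles}. North-Holland, 1984.

\bibitem{Schmitz}
Sylvain Schmitz.
\newblock Complexity bounds for ordinal-based termination.
\newblock In {\em Reachability Problems}, 2014. arXiv:1407.5896.

\bibitem{SY}
Silvia Steila and Keita Yokoyama.
\newblock Reverse mathematical bounds for the Termination Theorem.
\newblock arXiv:1512.08622, 2015.

\bibitem{STV}
Bernd Sturmfels, Ngo Viet Trung, and Wolfgang Vogel.
\newblock Bounds on degrees of projective schemes.
\newblock {\em Math. Ann.}, 302:417--432, 1995.

\end{thebibliography}
\end{document}
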